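# Nonsmooth Convex Optimization in General Norms: $\widetilde\Theta(\sqrt d)$ Rounds and $\widetilde\Theta(d)$ Function Values in the Worst Case at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

A distributed zero-order method spends two resources: rounds, in each of which the nodes answer a batch of queries, and function values. We study the minimization of a 1-Lipschitz convex function over the unit ball of a $d$-dimensional normed space. At fixed accuracy, and in the worst case over norms, we determine both costs up to logarithms. We construct a norm in which expected error below $1/8$ requires $\Omega(\sqrt{d/\log(dQ)})$ rounds of $Q$ queries, even if subgradients are available. To our knowledge, the best earlier exponent at fixed accuracy was $1/3$, obtained by Nemirovski in 1994.

Conversely, in every norm a smoothing method reaches expected error $\varepsilon$ in $O(\varepsilon^{-1}\sqrt d\log^2 d)$ rounds, using $O(\varepsilon^{-2}d\log^5 d)$ function values on average. The objectives must be defined on the whole space, each random sample must be available at several points, and arithmetic is not counted. The same dependence on $d$ holds for convex-concave min-max problems in which the minimizing variable has an arbitrary norm and the maximizing variable has, for example, an $l_p$-norm with $1\le p\le2$.

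Keywords: convex optimization, distributed optimization, zero-order methods, parallel complexity

## Introduction

The subject of this paper is the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y):=\frac1m\sum_{i=1}^m f_i(x,y),\tag{1}$$

where node $i$ can only evaluate its own nonsmooth function $f_i$. If $\mathcal Y$ is a single point, (1) is a convex minimization problem.

In [Chen, Lobanov, Rogozin, 2023], problem (1) is smoothed and then solved by an extragradient method. Their estimate calls for order $\sqrt d\,MM_2\Omega^2/\varepsilon^2$ rounds, where $M$ and $M_2$ are the $l_p$ and Euclidean Lipschitz constants and $\Omega$ is the diameter. In Euclidean geometry the factor $\sqrt d$ is avoidable, since the subgradient method does not need it. We ask how many rounds are unavoidable when the Lipschitz constant and the diameter are measured in one arbitrary norm. We also ask whether that number can be attained with few function values.

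### Related work

All bounds below are normalized to unit radius and unit Lipschitz constant.

The study of parallel rounds begins with [Nemirovski, 1994], which proves that the cube requires $\widetilde\Omega(d^{1/3})$ rounds at fixed accuracy. Other geometries are treated in [Diakonikolas, Guzmán, 2020]. For the Euclidean ball, [Bubeck et al., 2019] prove a lower bound $\widetilde\Omega(\sqrt d)$, but only for accuracy about $d^{-1/4}$ or finer. They also give a method with $\widetilde O(d^{1/3}\varepsilon^{-2/3})$ rounds. The same upper bound holds on the cube [Chakrabarty et al., 2023], so Nemirovski's exponent is sharp there. For a general norm, passing to the John ellipsoid turns the Euclidean bound into $\widetilde O(d^{2/3}\varepsilon^{-2/3})$.

Smoothing combined with acceleration goes back to [Duchi, Bartlett, Wainwright, 2012]. Its zero-order form is developed in [Gasnikov et al., 2022]. In Euclidean geometry $O(d/\varepsilon^2)$ values suffice [Shamir, 2017]. This is optimal up to logarithms for $d^{-1/2}\le\varepsilon\le c$; see [Dorn et al., 2026, Corollary 6.2] and the work cited there.

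For general norms, [Dorn et al., 2026] record a gap between the lower and upper bounds on values. Norm conversion gives $O(d^2/\varepsilon^2)$ values, and cutting planes give $\widetilde O(d^2)$ [Lee, Sidford, Vempala, 2018]. A loss for the standard two-point estimators in $l_p$ with $p>2$ is discussed in [Janz, El Mhamdi, Akhavan, 2025].

### Our contribution

The table concerns minimization at a fixed accuracy below $1/8$, in the worst case over norms. Logarithms are omitted.

| | From the works above | This paper |
|---|---|---|
| Rounds, lower bound (polynomially many queries) | $d^{1/3}$ | $d^{1/2}$ (Theorem 3) |
| Rounds, upper bound | $d^{2/3}$ | $d^{1/2}$ (Theorem 1) |
| Values, upper bound | $d^2$ | $d$, by the same method |

Thus the cube is not the hardest geometry for parallel optimization. With $Q$ values per round, the worst-case number of rounds at fixed accuracy is $\sqrt d+d/Q$, up to powers of $\log(dQ)$ (Corollary 1). Theorem 2 extends the upper bounds to min-max problems in which $\mathcal Y$ has a prox-function of small range.

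The lower bound keeps Nemirovski's chain of shifted pieces. It replaces his linear pieces by square-root lasso objectives [Belloni, Chernozhukov, Wang, 2011], each with one dictionary vector left out.

The method uses several known devices:

- a Gaussian-smoothed mirror potential [Abernethy et al., 2014];
- recovery of gradients from random measurements [Wang et al., 2018];
- a residual correction followed by denoising [Donoho, Maleki, Montanari, 2009];
- randomized multilevel debiasing [Rhee, Glynn, 2015].

The new steps are a denoising inequality valid in every norm (Lemma 3) and an accelerated update compatible with it (Lemma 6).

### Paper organization

"Definitions and conditions" fixes the model. "Smoothing technique" constructs the gradient estimator. "Zero-order centralized and decentralized accelerated methods" contains the upper bounds. "Lower bound on the number of rounds" proves the converse, and "Discussion and future work" lists the limitations.

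## Definitions and conditions

### Notation

After padding with zero coordinates, both $x$ and $y$ lie in $\mathbb R^d$, $d\ge2$. They carry known norms $\|\cdot\|$ and $\|\cdot\|_Y$. The dual of $\|\cdot\|$ is $\|\cdot\|_*$, with unit ball $B_*$. The Euclidean norm is $|\cdot|$.

The letters $\Gamma,\Gamma_1,\dots$ denote independent standard Gaussian vectors, and $C,c,C_0,\dots$ denote absolute constants. For a matrix $A$ put

$$\ell(A)=(\mathbb E\|A\Gamma\|^2)^{1/2},\qquad \ell_*(A)=(\mathbb E\|A\Gamma\|_*^2)^{1/2}.$$

We allow $f_i(x,y)=\mathbb E f_i(x,y,\xi)$. By including a uniformly random node index in $\xi$, we can write $f(x,y)=\mathbb E f(x,y,\xi)$.

**Definition 1.** Let $f^*$ be the value of (1). For feasible points set

$$\operatorname{err}(\widehat x)=\max_{y\in\mathcal Y}f(\widehat x,y)-f^*,\qquad \operatorname{gap}(\widehat x,\widehat y)=\max_{y\in\mathcal Y}f(\widehat x,y)-\min_{x\in\mathcal X}f(x,\widehat y).$$

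**Definition 2.** A *round* is a batch of queries chosen using only the answers from earlier rounds. Computations that do not involve the oracle are free.

**Condition 1.** *The sets $\mathcal X$ and $\mathcal Y$ are nonempty, compact and convex, and lie in the respective unit balls.*

**Condition 2.** *Every $f(\cdot,\cdot,\xi)$ is defined on $\mathbb R^d\times\mathbb R^d$. It is convex and 1-Lipschitz in $x$, and concave and 1-Lipschitz in $y$. Its exact values can be requested at several points with the same $\xi$.*

Other radii and Lipschitz constants are handled by rescaling. The next condition is used only in Theorem 2.

**Condition 3.** *There is a continuous function $\omega:\mathcal Y\to[0,\Lambda]$, with $1\le\Lambda\le d$, that is 1-strongly convex with respect to $\|\cdot\|_Y$.*

For $l_p$-norms with $1\le p\le2$ one can take $\Lambda=O(\log d)$.

We use Gaussian concentration and four classical facts. Here $\kappa=C_0\log d\ge\lceil\log_2d\rceil$.

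**(A)** [Pisier, 1989, Theorem 2.5] For any norm on $\mathbb R^d$ and any measurable map $P$ into its unit ball, $\ell(\mathbb E[P(\Gamma)\Gamma^\top])\le\kappa$.

**(B)** [Pisier, 1989, Theorem 3.11] After a linear change of coordinates, $\ell(I)\le1$ and $\ell_*(I)\le\kappa d$.

**(C)** [Pisier, 1986, Theorem 2.2] A smooth Lipschitz map $G$ satisfies $\mathbb E\|G(\Gamma)-\mathbb EG(\Gamma)\|\le\frac\pi2\mathbb E\|DG(\Gamma)\Gamma_1\|$.

**(D)** [Gordon, 1988] Let $U$ be a standard Gaussian $k\times d$ matrix and $S$ a closed subset of the Euclidean unit sphere. With probability at least $1-e^{-t^2/2}$,

$$\min_{s\in S}|Us|\ge\sqrt{k-1}-\mathbb E\max_{s\in S}\langle s,\Gamma\rangle-t.$$

For the upper bounds we use the coordinates from (B), separately for $x$ and for $y$.

## Smoothing technique

We smooth both the objective and the dual norm. The smoothed dual norm serves as the mirror potential.

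### Smoothing approximation

For any function $\varphi$ write $\varphi_r(z)=\mathbb E\varphi(z+r\Gamma)$. Define

$$\Phi^s(\theta)=\mathbb E\|\theta+s\Gamma\|_*,\qquad \Phi=\Phi^1,$$

$$V(\theta',\theta)=\Phi(\theta')-\Phi(\theta)-\langle\nabla\Phi(\theta),\theta'-\theta\rangle,$$

$$\psi_\theta(v)=\Phi(\theta+v)+\Phi(\theta-v)-2\Phi(\theta).$$

The function $\psi_\theta$ is convex, even and nonnegative, and it vanishes at zero.

**Lemma 1.** *Let $\varphi$ be convex and 1-Lipschitz in $\|\cdot\|$, and let $H$ be the Hessian of $\varphi_r$ at any point. Then:*

1. *$\varphi\le\varphi_r\le\varphi+r$ and $\operatorname{tr}H\le\kappa/r$.*
2. *$\Phi(\theta)\ge\|\theta\|_*$, $\ \Phi(0)\le\kappa d$, and $\ell(\nabla^2\Phi^s(\theta))\le\kappa/s$.*
3. *$V(\theta\pm v,\theta)\le\psi_\theta(v)\le\kappa\|v\|_*^2$.*
4. *For $p=\nabla\Phi(\theta')-\nabla\Phi(\theta)$ we have $\langle p,Hp\rangle\le2\kappa^2V(\theta',\theta)/r$.*

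*Proof.* The bounds on function values follow from Jensen's inequality and (B).

We have $\nabla^2\varphi_r(z)=r^{-1}\mathbb E[\nabla\varphi(z+r\Gamma)\Gamma^\top]$ and $\nabla\varphi\in B_*$. Hence (A), applied to the dual norm, gives $\ell_*(H)\le\kappa/r$. The same argument bounds $\ell(\nabla^2\Phi^s)$. For every symmetric matrix $B$,

$$\operatorname{tr}(HB)=\mathbb E\langle H\Gamma,B\Gamma\rangle\le\ell_*(H)\,\ell(B).\tag{2}$$

Taking $B=I$ completes the first two items.

Now let $B$ be any Hessian of $\Phi$. Then

$$\langle v,Bv\rangle=\mathbb E[\langle v,B\Gamma\rangle\langle v,\Gamma\rangle]\le\kappa\|v\|_*^2.$$

Since $\psi_\theta(v)=V(\theta+v,\theta)+V(\theta-v,\theta)$, the third item follows.

Put $\tau=\kappa^2/r$. By (2), the positive semidefinite matrix $H^{1/2}BH^{1/2}$ has trace at most $\tau$. Therefore $HBH\preceq\tau H$, and Taylor's formula gives

$$0\le V(\theta'-Hp/\tau,\theta)\le V(\theta',\theta)-\frac{\langle p,Hp\rangle}{\tau}+\frac{\langle p,Hp\rangle}{2\tau}.$$

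This is the fourth item. □

### Black-box oracle and gradient approximation via Gaussian randomization

Let $\varphi=\mathbb E\varphi(\cdot,\xi)$, where the samples are convex and 1-Lipschitz. A *probe* at $w$ draws $\xi$ and $w'=w+r\Gamma$. Its hidden gradient $g=\nabla\varphi(w',\xi)$ exists almost surely, lies in $B_*$, and has mean $\nabla\varphi_r(w)$.

Independently, the probe draws a list of directions. Each direction is a standard Gaussian vector or a coordinate vector. The *ideal measurement* along $u$ is

$$\langle g,u\rangle+\nu\zeta,\qquad \nu=1/(\kappa d^2),$$

with a fresh $\zeta\sim N(0,1)$. The *real measurement* replaces $\langle g,u\rangle$ by $[\varphi(w'+\delta u,\xi)-\varphi(w',\xi)]/\delta$. The method adds the noise $\nu\zeta$ itself. A probe with $k$ measurements costs $k+1$ values.

**Lemma 2.** *Suppose a method makes at most $N$ ideal measurements in expectation, and let $\delta\le r^2\nu/(\kappa dN)$. Then its ideal and real runs can be coupled so that they coincide with probability at least $1-r$.*

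*Proof.* By convexity, the finite difference exceeds $\langle g,u\rangle$ by a nonnegative amount. Average this excess over $\Gamma$, with $w,\xi,u$ fixed. The result is the corresponding excess for the smoothed sample, which is at most $\delta\kappa|u|^2/(2r)$ by Lemma 1. Also $\mathbb E|u|^2\le d$.

The total variation distance between $N(a,\nu^2)$ and $N(a',\nu^2)$ is at most $|a-a'|/\nu$. Couple the measurements one at a time. The probability of any disagreement is at most $N\delta\kappa d/(2r\nu)\le r$. □

The lemma applies equally to concave functions of $y$. Both error criteria lie in $[0,4]$. From now on we analyze ideal measurements and add $4r$ to the final error.

The next lemma is the main estimate. Its bound contains no power of the dimension.

**Lemma 3.** *Fix $\theta$ and $\alpha,\sigma>0$ with $\alpha\sigma\le1/2$. There is a map $\mathcal R:\mathbb R^d\to B_*$ such that, for every $g\in B_*$,*

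$$\mathbb E\,\psi_\theta\big(\alpha(g-\mathcal R(g+\sigma\Gamma))\big)\le9\kappa\alpha^2\sigma.$$

*Proof.* Let $s=(1-2\alpha^2\sigma^2)^{1/2}\ge1/\sqrt2$ and

$$\Psi(v)=\Phi^s(\theta+\alpha v)+\Phi^s(\theta-\alpha v)-2\Phi(\theta).$$

Then $\Psi$ is convex and $\Psi_{\sqrt2\sigma}(v)=\psi_\theta(\alpha v)$. By Lemma 1, every Hessian $B$ of $\Psi$ satisfies $\ell(B)\le b:=3\kappa\alpha^2$. By averaging, the same holds for $\Psi_\sigma$.

Choose measurably

$$P(z)\in\arg\min_{p\in B_*}\Psi(z-p),\qquad\text{and set}\qquad \mathcal R(z)=\mathbb EP(z+\sigma\Gamma).$$

Write $P=P(g+\sigma\Gamma_1+\sigma\Gamma_2)$ and $\bar P=\mathbb E[P\mid\Gamma_1]=\mathcal R(g+\sigma\Gamma_1)$. Put $v(\Gamma_1)=g-\bar P$ and $Z=\sigma\Gamma_1+\sigma\Gamma_2+v(\Gamma_1)$.

The point $g$ competes in the definition of $P$. Together with convexity, this gives

$$\Psi(\sigma\Gamma_1+\sigma\Gamma_2)\ge\Psi(Z+\bar P-P)\ge\Psi(Z)-\langle\nabla\Psi(Z),P-\bar P\rangle.$$

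The left side has mean $\psi_\theta(0)=0$. Given $\Gamma_1$, the inner product has the same mean as

$$\big\langle\nabla\Psi(Z)-\mathbb E[\nabla\Psi(Z)\mid\Gamma_1],\,P\big\rangle.$$

By (C) and $\|P\|_*\le1$, this mean is at most $\pi\sigma b/2$. Thus

$$\mathbb E\Psi_\sigma(\sigma\Gamma_1+v(\Gamma_1))\le\pi\sigma b/2.\tag{3}$$

It remains to make the two summands in (3) independent. For $t\in[0,1]$ let

$$Z_t=\sigma t\Gamma_1+\sigma\sqrt{1-t^2}\,\Gamma_3+v(\Gamma_1),\qquad J(t)=\mathbb E\Psi_\sigma(Z_t).$$

Put $B_t=\nabla^2\Psi_\sigma(Z_t)$. For $t<1$, Gaussian integration by parts gives

$$J'(t)=\sigma\,\mathbb E\operatorname{tr}\big(B_t(\sigma tI+Dv(\Gamma_1))\big)-\sigma^2t\,\mathbb E\operatorname{tr}B_t=\sigma\,\mathbb E\operatorname{tr}\big(B_tDv(\Gamma_1)\big).$$

For every fixed $\gamma$ we have $Dv(\gamma)=-\mathbb E[P(g+\sigma\gamma+\sigma\Gamma)\Gamma^\top]$. Hence every fixed symmetric $B$ satisfies $|\operatorname{tr}(BDv(\gamma))|\le\mathbb E\|B\Gamma\|\le\ell(B)$. It follows that $|J'|\le\sigma b$.

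Finally, $J(0)=\mathbb E\psi_\theta(\alpha v(\Gamma_1))$, and $J(1)$ is bounded by (3). Therefore $J(0)\le(1+\pi/2)\sigma b\le3\sigma b$. □

The Gaussian observation in Lemma 3 can be imitated by a few measurements.

**Lemma 4.** *Let $1\le k\le d$ and $\sigma=C_1\log(2k)/k$, with $C_1$ large enough. Suppose $\alpha\sigma\le1/2$. From $2k$ measurements of $g\in B_*$ along independent Gaussian directions, one can compute $\widetilde g\in B_*$ with*

$$\mathbb E\psi_\theta(\alpha(g-\widetilde g))\le C\kappa\alpha^2\log(2k)/k.$$

*Proof.* By Lemma 1 the loss never exceeds $4\kappa\alpha^2$. We may therefore assume that $k$ exceeds a large constant, and we may discard events of probability $O(1/k)$.

*First $k$ measurements.* They form a vector $b=Ug+\nu\zeta$. Let $g_0$ minimize $|b-Up|$ over $p\in B_*$, and put $e=g-g_0$. Then $\|e\|_*\le2$ and $|Ue|\le2\nu|\zeta|$.

The set $S=\{s:|s|=1,\ \|s\|_*\le\sqrt k/4\}$ has Gaussian width at most $\sqrt k/4$, by (B). By (D), outside an event of probability $2e^{-k/32}$, we have $|Us|\ge\sqrt k/4$ on $S$ and $|\zeta|\le2\sqrt k$.

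If $|e|\ge8/\sqrt k$, then $e/|e|\in S$. This gives $|e|\le16\nu<8/\sqrt k$, a contradiction. Hence $|e|\le8/\sqrt k$.

*Remaining $k$ measurements.* Subtracting $U'g_0$ from them gives $b'=U'e+\nu\zeta'$. Set

$$z=g_0+\frac{U'^\top b'}k+\Big(\sigma^2-\frac{|b'|^2}{k^2}\Big)_+^{1/2}\Gamma,\qquad\widetilde g=\mathcal R(z).$$

Let $\beta^2=|e|^2+\nu^2\le65/k$ and $\chi=|b'|^2/(k\beta^2)$. Given $e$, the variable $k\chi$ is chi-square with $k$ degrees of freedom. So we may assume $|\chi-1|\le C\sqrt{\log(2k)/k}\le1$. In particular, $|b'|^2/k^2\le\sigma^2$.

Given $e$ and $b'$, the rows of $U'$ are independent with laws $N(b_i'e/\beta^2,\ I-ee^\top/\beta^2)$. Consequently,

$$z-g\sim N\big((\chi-1)e,\ \sigma^2I-\chi ee^\top/k\big).$$

This law differs from $N(0,\sigma^2I)$ only in the coordinate $t$ along $e$. For large $C_1$, that coordinate has variance in $[\sigma^2/2,\sigma^2]$ and mean $a$ with $|a|\le\sigma/\sqrt{\log(2k)}$.

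The density ratio with respect to $N(0,\sigma^2I)$ is therefore at most $\sqrt2\exp(at/\sigma^2)$. Outside an event of probability $O(1/k)$ we have $|t|\le3\sigma\sqrt{\log(2k)}$, and then the ratio is at most $\sqrt2\exp(3)$. Since the loss is nonnegative, Lemma 3 finishes the proof. □

**Lemma 5.** *There are a constant $C_2\ge8$ and a probe with at most $3\kappa$ measurements in expectation that has the following property. For any $\theta$ and any $0<\eta\le1/(C_2\kappa)$, its answers can be decoded into a vector $\widehat g$ such that, for every hidden gradient $g\in B_*$,*

$$\mathbb E\widehat g=g,\qquad\mathbb EV(\theta-\eta\widehat g,\theta)\le C_2\kappa^3\eta^2.$$

*The directions of the probe do not depend on $\theta$ or $\eta$.*

*Proof.* Let $n=\lceil\log_2d\rceil$ and $\alpha_l=2^{l+2}\eta$. Define estimates of $g$ as follows:

- $G_0=0$;
- for $0<l<n$, $G_l$ is the estimate of Lemma 4 with $k=2^l$ and $\alpha=\alpha_l$;
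- $G_n=g+\nu\Gamma$ consists of the $d$ coordinate measurements.

For large $C_2$, the hypothesis of Lemma 4 holds. For all $l$,

$$\mathbb E\psi_\theta(\alpha_l(g-G_l))\le C\kappa^22^l\eta^2.$$

For $l=0$ and $l=n$, this follows from item 3 of Lemma 1 and from (B).

Choose level $l\in\{1,\dots,n\}$ with probability $2^{-l}$ and return $\widehat g=2^l(G_l-G_{l-1})$. With the remaining probability return zero. Level $l$ needs at most $3\cdot2^l$ measurements, so their expected number is at most $3n$. The means telescope to $g$.

At level $l$, the vector $\eta\widehat g$ is the midpoint of $\frac12\alpha_l(G_l-g)$ and $\alpha_{l-1}(g-G_{l-1})$. Convexity and evenness of $\psi_\theta$ give

$$\mathbb E\psi_\theta(\eta\widehat g)\le\sum_{l=1}^n2^{-l}\,C\kappa^22^l\eta^2\le C\kappa^3\eta^2.$$

Now apply item 3 of Lemma 1. □

## Zero-order centralized and decentralized accelerated methods

The directions in Lemma 5 do not depend on $\theta$. The server can therefore collect many probes in one round and afterwards decode them one by one, updating $\theta$ as it goes.

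Throughout this section,

$$0<\varepsilon\le1,\qquad r=\varepsilon/20,\qquad\eta=r/(C_2\kappa^3),\qquad A_t=\eta t(t+1)/2.$$

### Centralized case

**Algorithm 1.** Zero-order accelerated method with sequential decoding

**Require:** a point $y\in\mathcal Y$, a dual vector $\theta$, and a number of rounds $K$.

1. Set $\varphi(x,\xi)=\frac12[f(x,y,\xi)+\operatorname{dist}(x,\mathcal X)]$ and $x_0=0$. Distances are taken in $\|\cdot\|$.
2. For $t=1,\dots,K$:
   - Set $\beta_t=2/(t+1)$, $\ \theta_0=\theta$, $\ u_0=\nabla\Phi(\theta_0)$ and $w_t=(1-\beta_t)x_{t-1}+\beta_tu_0$.
   - In one round, make $t$ independent probes of $\varphi$ at $w_t$, as in Lemma 5.
   - For $j=0,\dots,t-1$, set $u_j=\nabla\Phi(\theta_j)$, decode the next probe at $\theta_j$ into $\widehat g_j$, and set $\theta_{j+1}=\theta_j-\eta\widehat g_j$.
   - Set $v_t=u_0+\frac1t\sum_{j=0}^{t-1}\big(2-\frac{j+1}t\big)(u_j-u_0)$.
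   - Set $x_t=(1-\beta_t)x_{t-1}+\beta_tv_t$ and $\theta=\theta_t$.
3. Return the final dual vector $\theta^+$ and a point $\widehat x\in\mathcal X$ nearest to $x_K$.

The point $v_t$ deliberately overshoots the average of the $u_j$. This produces the negative term that acceleration needs.

For $u\in\mathcal X$ put $W_u(\theta)=\Phi(\theta)-\langle\theta,u\rangle$. By Lemma 1, $W_u\ge0$ and $W_u(0)\le\kappa d$.

**Lemma 6.** *Under Conditions 1 and 2, Algorithm 1 with input $\theta$ satisfies, for every fixed $u\in\mathcal X$,*

$$\mathbb Ef(\widehat x,y)-f(u,y)\le\frac{2\,[W_u(\theta)-\mathbb EW_u(\theta^+)]}{A_K}+6r.$$

*Proof.* Condition on the history before round $t$, and let $g=\nabla\varphi_r(w_t)$. The probe decoded at $\theta_j$ is independent of $\theta_j$. Lemma 5 and the choice of $\eta$ therefore give, for every fixed vector $z$ and every $j\le t$,

$$\eta\sum_{i<j}\mathbb E\langle g,u_i-z\rangle\le W_z(\theta_0)-\mathbb EW_z(\theta_j)+j\eta r.\tag{4}$$

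We use (4) twice. First take $z=u$ and $j=t$. Then take $z=u_0$, for which $W_z(\theta_j)-W_z(\theta_0)=V(\theta_j,\theta_0)$, and average over $j=0,\dots,t-1$. In this average, index $i$ has weight $(t-1-i)/t$. Adding the two inequalities yields

$$\eta t\,\mathbb E\langle g,v_t-u\rangle\le W_u(\theta_0)-\mathbb EW_u(\theta_t)-\bar V+2\eta tr,\qquad \bar V=\frac1t\sum_{j<t}\mathbb EV(\theta_j,\theta_0).\tag{5}$$

Next, $x_t-w_t=\beta_t(v_t-u_0)$. Taylor's formula and convexity give, for some Hessian $H$ of $\varphi_r$,

$$\varphi_r(x_t)\le(1-\beta_t)\varphi_r(x_{t-1})+\beta_t\varphi_r(u)+\beta_t\langle g,v_t-u\rangle+\frac{\beta_t^2}2\langle v_t-u_0,H(v_t-u_0)\rangle.$$

The weights $2-(j+1)/t$ lie in $[1,2]$. By item 4 of Lemma 1,

$$\langle v_t-u_0,H(v_t-u_0)\rangle\le\frac4t\sum_{j<t}\langle u_j-u_0,H(u_j-u_0)\rangle\le\frac{8\kappa^2}{rt}\sum_{j<t}V(\theta_j,\theta_0).$$

Multiply the Taylor inequality by $A_t$. We have $A_t\beta_t=\eta t$, $\ A_t(1-\beta_t)=A_{t-1}$ and $A_t\beta_t^2\le2\eta$. The quadratic term thus has mean at most $(8\kappa^2\eta/r)\bar V\le\bar V$, and the negative term in (5) absorbs it. Summing over $t$ gives

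$$A_K\,[\mathbb E\varphi_r(x_K)-\varphi_r(u)]\le W_u(\theta)-\mathbb EW_u(\theta^+)+2A_Kr.$$

Replacing $\varphi_r$ by $\varphi$ in the bracket costs at most $r$. Finally, $f(\widehat x,y)\le2\varphi(x_K)$ by the Lipschitz property, while $f(u,y)=2\varphi(u)$. □

**Theorem 1.** *Let Conditions 1 and 2 hold, and let $\mathcal Y$ be a single point. For every norm, Algorithm 1 started at $\theta=0$ attains $\mathbb E\operatorname{err}(\widehat x)\le\varepsilon$ in*

$$K=O\Big(\frac{\sqrt d\,\log^2d}{\varepsilon}\Big)$$

*rounds. The expected number of function values is $O(d\log^5d/\varepsilon^2)$ in total, and a fraction $1/m$ of this at each node.*

*Proof.* Take the least $K$ with $A_K\ge4\kappa d/\varepsilon$, so that $K=O(\kappa^2\sqrt d/\varepsilon)$. Lemmas 2 and 6 bound the error by $2\kappa d/A_K+10r\le\varepsilon$.

There are $K(K+1)/2$ probes. Each costs $O(\kappa)$ values in expectation and goes to a uniformly random node. □

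For min-max problems we update $y$ by dual averaging [Nesterov, 2009] and answer each update with Algorithm 1.

**Algorithm 2.** Zero-order min-max method

**Require:** numbers $S$ and $K$, and a mode, warm or cold.

1. Set $\gamma=\sqrt{\Lambda/S}$ and $\theta=0$.
2. For $s=1,\dots,S$:
   - Let $y_s$ maximize $\gamma\sum_{j<s}\langle q_j,y\rangle-\omega(y)$ over $\mathcal Y$.
   - Run Algorithm 1 with $(y_s,\theta,K)$ to obtain $\widehat x_s$ and $\theta^+$. In warm mode set $\theta=\theta^+$. In cold mode keep $\theta=0$.
   - Probe $f(\widehat x_s,\cdot)$ at $y_s$ along all $d$ coordinate vectors. Let $q_s$ be the vector of measurements.
3. Return the averages $\bar x$ and $\bar y$ of the points $\widehat x_s$ and $y_s$.

**Theorem 2.** *Let Conditions 1–3 hold. For every norm on $x$, the parameters of Algorithm 2 can be chosen so that:*

- *in warm mode, $\mathbb E\operatorname{err}(\bar x)\le\varepsilon$ after $O(\sqrt{d\Lambda}\,\log^2d/\varepsilon^2)$ rounds and $O(d(\Lambda+\log^5d)/\varepsilon^2)$ expected values;*
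- *in cold mode, $\mathbb E\operatorname{gap}(\bar x,\bar y)\le\varepsilon$ after $O(\Lambda\sqrt d\,\log^2d/\varepsilon^3)$ rounds and $O(\Lambda d\log^5d/\varepsilon^4)$ expected values.*

*Proof.* Let $\bar q_s$ be the conditional mean of $q_s$ given the history before its probe. In the dual norm of $y$, the second moments of $q_s$ and $\bar q_s-q_s$ are at most $4$ and $9$. For any sequence of vectors, dual averaging satisfies

$$\max_{y\in\mathcal Y}\sum_s\langle q_s,y-y_s\rangle\le\frac\Lambda\gamma+\frac\gamma2\sum_s\|q_s\|_{Y*}^2.$$

Following [Nemirovski et al., 2009], apply this also to the vectors $\bar q_s-q_s$, and call the resulting auxiliary iterates $y_s'$. The terms $\langle\bar q_s-q_s,y_s'-y_s\rangle$ have mean zero. Adding the two bounds gives

$$\mathbb E\max_{y\in\mathcal Y}\sum_s\langle\bar q_s,y-y_s\rangle\le9\sqrt{\Lambda S}.$$

By concavity and Lemma 1, $f(\widehat x_s,y)\le f(\widehat x_s,y_s)+\langle\bar q_s,y-y_s\rangle+r$. With $S=\lceil2025\Lambda/\varepsilon^2\rceil$, convexity in $x$ gives

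$$\mathbb E\max_{y\in\mathcal Y}f(\bar x,y)\le\frac1S\sum_s\mathbb Ef(\widehat x_s,y_s)+\frac\varepsilon5+r.\tag{6}$$

*Warm mode.* Apply Lemma 6 with $u$ an optimal point of (1), so that $f(u,y_s)\le f^*$. The terms $W_u$ telescope. Hence the average in (6) is at most $f^*+2\kappa d/(SA_K)+6r$. Choose the least $K$ with $SA_K\ge8\kappa d/\varepsilon$. Then $K=O(\kappa^2\sqrt{d/\Lambda})$.

*Cold mode.* Apply Lemma 6 conditionally on the past, with $u$ a minimizer of $f(\cdot,y_s)$ on $\mathcal X$. The function $\min_{x\in\mathcal X}f(x,\cdot)$ is concave. Hence the average in (6) is at most $\mathbb E\min_{x\in\mathcal X}f(x,\bar y)+2\kappa d/A_K+6r$. Choose the least $K$ with $A_K\ge8\kappa d/\varepsilon$. Then $K=O(\kappa^2\sqrt d/\varepsilon)$.

In both modes the total error, including the $4r$ from Lemma 2, is at most $\varepsilon/5+\varepsilon/4+11r=\varepsilon$. The method uses $S(K+1)$ rounds and $O(SK^2\kappa+Sd)$ expected values. □

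### Decentralized case

Suppose the nodes form a fixed connected graph of diameter $\Delta$, with no limit on message size. The root of a shortest-path tree can act as the server. Each round then takes at most $2\Delta$ exchanges between neighbors.

Theorems 1 and 2 therefore hold with the number of exchanges equal to $O(\Delta)$ times the number of rounds. The number of values is unchanged. We do not claim that this dependence on the graph is optimal.

## Lower bound on the number of rounds

An oracle is *local* if it gives the same answer at $x$ for any two functions that agree near $x$. Function values and full subdifferentials are examples.

Nemirovski's construction takes the maximum of $n$ random linear pieces, shifted by multiples of about $1/n$. At a query point, an undiscovered piece fluctuates by about $\sqrt{n/d}$. This limits $n$ to $d^{1/3}$. Our nonlinear pieces fluctuate by only about $1/\sqrt d$, which allows $n$ to reach $\sqrt d$.

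Given $d$ and $Q$, put

$$L=200d^4Q,\qquad\mu=4\sqrt{(\log L)/d}.$$

For vectors $h_1,\dots,h_L\in\mathbb R^d$ and a set $T$ of indices, define

$$p_T(x)=\min_{a}\Big\{\Big|x-\sum_{j\notin T}a_jh_j\Big|+\mu\sum_{j\notin T}|a_j|\Big\}.$$

Each $p_T$ is a norm bounded by $|\cdot|$, and it increases with $T$. For $j\notin T$ we have $p_T(h_j)\le\mu$. Some minimizer has at most $d$ nonzero coefficients: fix the vector $\sum a_jh_j$ and take a basic solution of the resulting linear program.

Write

$$p_i=p_{\{i\}},\qquad p=\max_ip_i,\qquad\varphi_i(x)=p_i(x-h_i).$$

**Lemma 7.** *If $\mu$ is below a small absolute constant, the vectors can be chosen so that $|h_i|\le1.1$ for all $i$ and the following holds. For every $x$ with $p(x)\le5$ there is a set $E(x)$ of at most $19d^3$ indices such that*

$$\varphi_i(x)\ge0.4,\qquad|\varphi_i(x)-\varphi_j(x)|\le3\mu\qquad\text{for all } i,j\notin E(x).$$

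*Proof.* Draw the $h_i$ independently from $N(0,I/d)$. By Gaussian concentration and a union bound, with probability at least $3/4$,

$$0.9\le|h_i|\le1.1,\qquad|\langle h_i,h_j\rangle|\le\mu|h_i|\qquad(i\ne j).\tag{7}$$

*The lower estimate.* Pair the residual in the definition of $p_i(h_i)$ with $h_i/|h_i|$. By (7), this gives $p_i(h_i)\ge|h_i|\ge0.9$.

For all but $d$ indices $i$, a fixed sparse minimizer for $p_\emptyset(x)$ does not use $h_i$. For these indices $p_i(x)=p_\emptyset(x)$. The triangle inequality then gives both

$$\varphi_i(x)\ge0.9-p_\emptyset(x)\qquad\text{and}\qquad\varphi_i(x)\ge p_\emptyset(x-h_i)\ge p_\emptyset(x)-\mu.$$

Adding them shows that $\varphi_i(x)\ge0.4$.

*A union bound.* Under (7), $p(x)\le5$ implies $|x|\le5.5/\mu$. Let $\mathcal N$ be a fixed Euclidean $\mu$-net of the ball of that radius, of size at most $(1+11/\mu^2)^d\le L^d$.

Consider a list of $2d$ pairs of indices, with all $4d$ indices distinct. Let $T$ be the set of these indices. Call the list *discordant at $x$* if each of its pairs $(i,j)$ satisfies

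$$|p_T(x-h_i)-p_T(x-h_j)|>\mu.$$

Condition on the vectors outside $T$. This fixes the norm $p_T$. The $2d$ differences are then independent and centered, and each is a $\sqrt{2/d}$-Lipschitz function of standard Gaussian variables. Each exceeds $\mu$ in absolute value with probability at most $2e^{-\mu^2d/4}\le L^{-3}$.

Hence the probability that some list is discordant at some net point is at most $L^d\,L^{4d}\,L^{-6d}=L^{-d}$. Fix vectors that satisfy (7) and admit no such list.

*From leaving out a set to leaving out one vector.* Fix $x\in\mathcal N$ and put $M=9d^3$. Sort the values $\varphi_i(x)$. Let $I_+$ and $I_-$ index the largest $M$ and the smallest $M$ of them.

Suppose two of the remaining values differ by more than $\mu$. Then $\varphi_i(x)-\varphi_j(x)>\mu$ for all $i\in I_+$ and $j\in I_-$.

Let $S_i$ be the support of a minimizer for $\varphi_i(x)$, with $|S_i|\le d$ and $i\notin S_i$. Form $T$ from independent uniformly random $2d$-element subsets of $I_+$ and $I_-$. The expected number of pairs $i,j\in T$ with $j\in S_i$ is at most

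$$2Md\,(2d/M)^2=8d^3/M<1.$$

Some choice of $T$ therefore has no such pair. For this choice, $p_T(x-h_i)=\varphi_i(x)$ for every $i\in T$. Matching the two halves of $T$ produces a discordant list, a contradiction.

So at a net point all but $2M$ of the values lie within $\mu$ of each other. Moving from any $x$ to its nearest net point changes each value by at most $\mu$. In total there are at most $2M+d\le19d^3$ exceptional indices. □

**Theorem 3.** *For all $d\ge2$ and $Q\ge1$ there is a norm on $\mathbb R^d$ with the following property. Consider any randomized method that queries a local oracle at no more than $Q$ points of $\mathbb R^d$ per round, and outputs a point of the unit ball after at most*

$$c\sqrt{\frac d{\log(dQ)}}$$

*rounds. There is a convex 1-Lipschitz function on $\mathbb R^d$ for which its expected error, relative to the minimum over the unit ball, exceeds $1/8$.*

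*Proof.* If $\mu$ is not below a small absolute constant, then for small $c$ no rounds are allowed. In that case take any norm and the two functions $\pm\langle g,x\rangle$ with $\|g\|_*=1$.

Otherwise use the vectors of Lemma 7 and define $\|x\|=p(x)/1.2$. Put $n=\lfloor1/(100\mu)\rfloor$. It suffices to treat methods with $n-1$ rounds.

Draw $i_1,\dots,i_n$ independently and uniformly from $\{1,\dots,L\}$. For $t\le n$ let

$$F_t(x)=\max\Big\{\max_{s\le t}\big(\varphi_{i_s}(x)-4\mu s\big),\ \ 2p(x)-3\Big\}.$$

The objective is $F_n/2.4$. It is convex and 1-Lipschitz in $\|\cdot\|$.

*The optimal value.* Suppose the indices are distinct, and let $x^*=\sum_sh_{i_s}$. Then $p(x^*)\le1.1+n\mu\le1.11$, so $x^*$ is feasible. Also $\varphi_{i_s}(x^*)\le n\mu\le0.01$ for every $s$. Hence $F_n(x^*)\le0.01$.

*One index per round.* Consider an auxiliary run in which round $t$ is answered using $F_t/2.4$. Its queries in round $t$ are independent of $i_t,\dots,i_n$. Its output $\widehat x$ is independent of $i_n$. Let $x$ be a query in round $t$.

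- If $p(x)>5$, then $\varphi_i(x)\le p(x)+1.1<2p(x)-3$ for every $i$. Thus $F_n=F_t$ near $x$.
- If $p(x)\le5$ and $i_t,\dots,i_n\notin E(x)$, then for $s>t$,
$$\varphi_{i_s}(x)-4\mu s\le\varphi_{i_t}(x)-4\mu t-\mu.$$
Again $F_n=F_t$ near $x$.

Call the auxiliary run *good* if the indices are distinct, every query falls under one of these two cases, and $i_n\notin E(\widehat x)$. Since $n^2\le d$, the run fails to be good with probability at most

$$\frac{n^2+19d^3n^2Q}{L}\le0.1.$$

If the run is good, locality and induction on $t$ show that it coincides with the true run that uses the same random seed. Moreover,

$$F_n(\widehat x)\ge\varphi_{i_n}(\widehat x)-4\mu n\ge0.36.$$

The expected error is therefore at least $0.9\cdot0.35/2.4>1/8$. Some fixed choice of the indices attains this bound. □

Theorem 3 applies to problem (1), with either error criterion. Take all $f_i$ equal and independent of $y$, and let $Q$ count the queries of all nodes together.

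**Corollary 1.** *Fix $0<\varepsilon<1/8$. Consider minimizing a deterministic convex 1-Lipschitz function on $\mathbb R^d$ over the unit ball, with at most $Q$ values per round. In the worst case over norms, the number of rounds needed for expected error $\varepsilon$ is*

$$\sqrt d+d/Q,$$

*up to powers of $\log(dQ)$ and constants depending on $\varepsilon$.*

*Proof.* For the upper bound, apply Theorem 1 with accuracy $\varepsilon/2$, and let $N$ be its bound on the expected number of values. Stop with any feasible point if more than $4N/\varepsilon$ values are requested. By Markov's inequality this adds at most $\varepsilon/2$ to the error. Splitting the batches into groups of size $Q$ gives at most $K+4N/(\varepsilon Q)$ rounds.

Theorem 3 supplies the term $\sqrt d$ of the lower bound. For the term $d/Q$, take the Euclidean norm and $f(x)=\langle g,x\rangle$, with $g$ uniform on the unit sphere. Suppose the method makes $k\le d/4$ queries. We may take them orthonormal.

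By rotation invariance, the answers are distributed as the first $k$ coordinates of $g$. The conditional mean of $g$ is its projection onto the span of the queries. This projection has expected length at most $\sqrt{k/d}\le1/2$, so the expected error is at least $1/2$. □

## Discussion and future work

At fixed accuracy, smoothing attains the worst-case optimal number of rounds and the worst-case optimal number of values at the same time, up to logarithms. This holds for convex minimization, and for min-max problems with polylogarithmic $\Lambda$.

The results have four limitations.

- When both players have arbitrary norms, $\Lambda$ can be of order $d$. We have not shown that $\widetilde O(\sqrt d)$ rounds and $\widetilde O(d)$ values can be attained together in that case.
- The dependence of the round bounds on $\varepsilon$ is not claimed to be optimal.
- Theorem 3 counts rounds of oracle queries. It does not bound communication when nodes may make many adaptive queries between messages.
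- We have not bounded the arithmetic cost of computing $\nabla\Phi$ or of decoding.

The hard norm is random and depends on $Q$. It would be interesting to find an explicit norm, such as a matrix norm, that needs polynomially more than $d^{1/3}$ rounds at fixed accuracy.
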